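# A Geometric Resolution of the Query Complexity of Threshold Policies on Integer Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

A threshold policy on the grid $\{0,\dots,n-1\}^d$ chooses between two actions according to the sign of an affine function. Recovering such a policy exactly from its actions at queried grid points is the classical problem of learning a halfspace with membership queries, also called deciphering a threshold function. For fixed $d\ge3$, a lower bound of order $\log^{d-2}n$ has been known since 1998, while the best upper bounds known to us exceed it by nearly a factor $\log n$. This paper closes the gap. We give a deterministic procedure that uses $O(\log^{d-2}n)$ queries and runs in time polynomial in $\log n$. The deterministic and randomized query complexities are therefore both $\Theta(\log^{d-2}n)$. The procedure first continues bisection of the decision boundary below the spacing of the grid, until all undecided states lie on a bounded number of hyperplanes. It then tests hypotheses on each hyperplane at a cost proportional to the information that a failed test supplies. The second step also gives the optimal dependence on coefficient length for the integer points of an arbitrary polytope.

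## 1 Introduction

Many decision rules on integer state spaces compare a weighted sum of the state variables with a threshold. Suppose that such a rule is available only as a black box, which returns the action taken at any state submitted to it. The number of calls needed to recover the rule at every state is a basic measure of its complexity.

Pokou (2026) proposes to treat the reconstruction of a black-box policy as the reconstruction of its decision boundary. In that approach, the boundary is bracketed along one-dimensional sections, the brackets are narrowed by bisection, and the policy is read off from the resulting geometry. The guiding expectation is that the cost should reflect the complexity of the boundary and not the number of states. That work concerns approximate recovery, and its experiments query arbitrary points of a continuum.

On a grid, bisection along a section stops when the bracket consists of two neighboring states. Many states near the boundary may still be undecided at that moment, and their arrangement depends on the arithmetic of the unknown weights. The natural measure of boundary complexity is then the number of *essential* states, meaning those whose action can be changed alone without leaving the class of threshold policies. On $\{0,\dots,n-1\}^d$, its largest value is known to be $\Theta(\log^{d-2}n)$. This is the worst-case cost of verifying a correct guess. It has remained open whether an unknown policy can be found at the same cost.

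We show that it can, for every fixed $d\ge3$. In particular, $O(\log n)$ queries suffice in dimension three. The upper bound is the contribution of this paper. The matching lower bound is due to Shevchenko and Zolotykh (1998).

The proof has two parts. First, a query at a fractional point of a section can be replaced by a query at a lattice point in a thin parallelepiped along the estimated boundary. Bisection can thus continue until that parallelepiped becomes flat with respect to the lattice, which removes one dimension from the problem. Second, a hypothesis can be tested in stages of increasing precision. An error that survives many inexpensive stages is costly to find, but finding it eliminates a correspondingly large share of the remaining hypotheses.

Section 2 reviews earlier work, and Section 3 sets out the model and the published results that we use. Section 4 proves the reduction in dimension. Sections 5 and 6 construct and analyze the staged tests. Section 7 derives the main theorem, and Section 8 concludes.

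## 2 Related Literature and Mathematical Positioning

### 2.1 Deciphering Threshold Functions

Shevchenko (1987) showed that a number of queries polynomial in $\log n$ suffices in fixed dimension. Work of Hegedüs (1994) and of Zolotykh and Shevchenko (1995) led to the bound $O(\log^d n)$. In the plane, the answer is $\Theta(\log n)$ (Bultman and Maass, 1995).

Shevchenko and Zolotykh (1998) constructed threshold functions whose smallest certificate, or teaching set, has $\Omega(\log^{d-2}n)$ elements. Chirkov and Zolotykh (2016) proved that certificates of this order always exist. For learning, the corresponding upper bound is $O(\log^{d-1}n)$ (Zolotykh and Chirkov, 2012).

The additional logarithm arises from testing $O(\log n)$ successive hypotheses, each at the price of a full certificate. The general method of Moshkov (1983) and Hegedüs (1995) reduces products of this kind by the logarithm of the certificate size, which here is only of order $\log\log n$. We know of no earlier determination of the order of growth for any $d\ge3$.

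### 2.2 Integer Hulls, Volume, and Flatness

Several of our tools are classical. Counting the vertices of an integer hull by reflection within dyadic cells goes back to Shevchenko (1981) and Hayes and Larman (1983). Cook et al. (1992) obtained the correct exponent, and Bárány, Howe and Lovász (1992) proved that it is sharp.

Measuring progress by the volume of the set of consistent weights is standard for equivalence queries (Maass and Turán, 1994). The alternative between finding a lattice point and passing to a few lattice hyperplanes underlies the algorithm of Lenstra (1983). Our approximate certificates are a projective form of the kernels of Agarwal, Har-Peled and Varadarajan (2004).

### 2.3 From Boundary Estimation to Exact Reconstruction

From Pokou (2026) we take the strategy of maintaining label-only brackets on sections of the boundary and spending queries only near it. We use none of the theorems of that paper. The new steps are the continuation of this bisection below the lattice spacing (Theorem 5), the bound on the size of approximate certificates (Theorem 7), and the accounting of their cost against volume (Theorem 9).

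## 3 Threshold Policy Geometry

Throughout, $d$ is fixed, constants in asymptotic notation depend only on $d$, and logarithms have base two. We write $\mathcal S_n=\{0,\dots,n-1\}^d$ with $n\ge2$, and $\bar x=(1,x)\in\mathbb R^{d+1}$. A rational vector has *size* $O(L)$ if its numerators and denominators are at most $2^{O(L)}$ in absolute value.

### 3.1 Threshold Policies and Undecided States

**Definition 1 (Threshold Policy).** Let $X\subset\mathbb Z^d$ be finite. A map $\pi:X\to\{-1,+1\}$ is a *threshold policy* if some affine function $g$ satisfies $\pi(x)g(x)>0$ for all $x\in X$. A *query* submits a state $x\in X$ and returns its label $\pi(x)$.

Because $X$ is finite, allowing equality on one side of the boundary would give the same class.

**Definition 2 (Undecided State).** An affine function $g$ is *consistent* if $\pi(q)g(q)>0$ at every state $q$ queried so far. A state is *undecided* if some consistent function vanishes there, and *decided* otherwise.

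**Proposition 1 (Reconstruction Criterion).** *At a decided state $x$, every consistent function has sign $\pi(x)$. A state in the convex hull of queried states with a common label is decided.*

*Proof.* The consistent functions form a convex set, which contains a function representing $\pi$. If two of them had opposite signs at $x$, a convex combination would vanish at $x$. The second assertion holds because an affine function with a constant strict sign on a set has that sign on its convex hull. ∎

A decided state remains decided after further queries. Once all states are decided, any consistent function represents $\pi$, and linear programming finds one.

**Definition 3 (Query Complexity).** Let $N_d(n)$ be the least worst-case number of queries with which a deterministic procedure identifies every threshold policy on $\mathcal S_n$. Let $N_d^{\mathrm{rand}}(n)$ be the corresponding number for randomized procedures that succeed with probability at least $2/3$ on every policy.

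### 3.2 Essential States

**Definition 4 (Essential State).** A state $x$ is *essential* for $\pi$ if reversing the label of $x$ alone gives another threshold policy.

The essential states form the unique minimal teaching set of $\pi$, and the following result is usually stated in those terms.

**Theorem 2 (Shevchenko and Zolotykh, 1998; Chirkov and Zolotykh, 2016).** *For fixed $d\ge2$, the largest number of essential states of a threshold policy on $\mathcal S_n$ is $\Theta(\log^{d-2}n)$.*

We use only the lower bound, together with a standard observation.

**Proposition 3 (Cost of Essential States).** *If some threshold policy on $X$ has $E$ essential states, then every randomized procedure with success probability at least $2/3$ needs at least $E/3$ queries in the worst case.*

*Proof.* Let $x$ be essential for $\pi$, and let $\pi^x$ be the policy with that label reversed. With the same random bits, the runs on $\pi$ and $\pi^x$ coincide unless $x$ is queried. The output is $\pi$ with probability at least $2/3$ in the first run and at most $1/3$ in the second. Hence the run on $\pi$ queries $x$ with probability at least $1/3$. Summing over the essential states proves the claim. ∎

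### 3.3 Tools from Discrete Geometry

The *lattice width* of a convex body $C\subset\mathbb R^d$ is
$$\operatorname{lw}(C)=\min_{\nu\in\mathbb Z^d\setminus\{0\}}\ \max_{x,x'\in C}\langle\nu,x-x'\rangle .$$
We use four known facts.

- **(F1) Flatness.** There is a constant $\omega_d\ge1$ such that every convex body with $\operatorname{lw}(C)>\omega_d$ contains a point of $\mathbb Z^d$ (Khinchine's theorem; see Kannan and Lovász, 1988).
- **(F2) Small volume.** A parallelepiped $C$ satisfies $\operatorname{lw}(C)\le d\,\operatorname{vol}(C)^{1/d}$. Indeed, if $C$ is a translate of $A[0,1]^d$, its width along $\nu$ is $\|A^{\mathsf T}\nu\|_1$. Minkowski's theorem gives an integer $\nu\ne0$ with $\|A^{\mathsf T}\nu\|_\infty\le|\det A|^{1/d}$.
- **(F3) Triangulation.** A polytope of fixed dimension $D$ with at most $m$ facets has a triangulation into $O(m^{\lfloor D/2\rfloor})$ simplices that uses only its own vertices. This is the bottom-vertex triangulation, computable in polynomial time (Clarkson, 1988).
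- **(F4) Integer programming.** Integer linear programs with a fixed number of variables are solvable in polynomial time (Lenstra, 1983). In particular, a direction attaining the lattice width of a rational parallelepiped can be found in polynomial time.

## 4 Boundary Localization

This section shows that $O(\log n)$ queries confine the undecided states to a bounded number of hyperplanes. Assume $d\ge2$, and put $B=[0,n-1]^d$ and $R=60d^2$.

### 4.1 Sections Through the Boundary

Call the points $0,e_1,\dots,e_{d-1}$ of $\mathbb R^{d-1}$ the *nodes*. If an affine function $\psi$ satisfies $|\psi|\le t$ at the nodes, then its partial derivatives are at most $2t$ in absolute value. Consequently,
$$|\psi(y)-\psi(y')|\le2dt\,\|y-y'\|_\infty,\qquad |\psi(y)|\le2dt\max\{1,\|y\|_\infty\}.\tag{1}$$

We first find sections that cross the boundary well inside $B$ and whose spacing is comparable to the extent of the boundary.

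**Proposition 4 (Initial Brackets).** *With $O(\log n)$ queries, one reaches one of the following situations.*

*(a) All undecided states lie on at most $60d^3$ known hyperplanes of the form $x_j=\text{constant}$.*

*(b) After a permutation of coordinates, one knows $z\in\mathcal S_n$ and positive integers $s_1,\dots,s_d$ with the following properties, where $y(x)=\big((x_j-z_j)/s_j\big)_{j<d}$.*

1. *The box $z+\prod_j[-14ds_j,\,14ds_j]$ is contained in $B$.*
2. *Every undecided state satisfies $\|y(x)\|_\infty\le R$.*
3. *Every consistent $g$ is a nonzero multiple, of known sign, of $x_d-b_g(y(x))$ for an affine function $b_g$.*
4. *For each node $v$, one knows a unit interval $I_v\subseteq[z_d-3s_d,\,z_d+3s_d]$ that contains $b_g(v)$ for all consistent $g$.*

*Proof.* Query the corners of $B$. If their labels agree, all states are decided and (a) holds. Otherwise, bisect every edge of $B$ whose ends have different labels, until two neighboring states with different labels are found. Call the unit segment between them a *bracket*.

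Let $g$ be consistent, and put $\Gamma_g=\{x\in B:g(x)=0\}$. Since $g$ is nonzero at the corners, the vertices of $\Gamma_g$ are its crossings with these edges, one in each bracket. Hence $\Gamma_g$ lies in the smallest axis-parallel box $Q$ containing all brackets, and so does every undecided state. Let $n_1,\dots,n_d$ be the side lengths of $Q$. If some $n_j<60d^3$, then (a) holds.

Otherwise put $s_j=\lfloor n_j/(30d^2)\rfloor$. Then
$$s_j\ge2d,\qquad 30d^2s_j\le n_j\le Rs_j .$$
Choose a bracket endpoint on each of the $2d$ facets of $Q$, and let $z$ be a lattice point nearest to their average. The distance from $z$ to either facet perpendicular to $e_j$ is at least $n_j/(2d)-1/2\ge14ds_j$. This proves property 1. Property 2 follows from $n_j\le Rs_j$.

Each chosen endpoint is within $\ell_\infty$-distance 1 of the convex set $\Gamma_g$. Thus $z$ is within distance 2 of $\Gamma_g$ for every consistent $g$.

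Call a coordinate $i$ *admissible* if each of the $d$ segments
$$[z'-3s_ie_i,\ z'+3s_ie_i],\qquad z'\in\{z\}\cup\{z+s_je_j:j\ne i\},$$
has ends with different labels. These segments lie in $B$, and all coordinates can be tested with $2d^2$ queries.

An admissible coordinate exists. To see this, let $g$ represent $\pi$, with gradient $\alpha\neq0$. Choose $i$ maximizing $|\alpha_i|s_i$, and call the maximum $\mu$. Then
$$|g(z)|\le2\sum_j|\alpha_j|\le2\sum_j\mu/s_j\le\mu .$$
It follows that $|g(z')|\le2\mu$ at each midpoint $z'$. Moving to the two ends of the segment changes $g$ by $3\mu$ and $-3\mu$, so their labels differ.

Rename any admissible coordinate as $d$. The observed labels fix the sign of $\partial g/\partial x_d$ for every consistent $g$, which proves property 3. Bisection on the $d$ segments gives the intervals in property 4. ∎

### 4.2 Bisection Below the Lattice Spacing

The interiors of the intervals $I_v$ contain no integers. They can nevertheless be shortened by querying states away from the sections.

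**Theorem 5 (Boundary Localization Theorem).** *With $O(\log n)$ queries and in time polynomial in $\log n$, one can find $O(1)$ hyperplanes, with integer coefficients of size $O(\log n)$, that contain all undecided states of $\mathcal S_n$.*

*Proof.* By Proposition 4, we may assume situation (b). We maintain nested intervals $I_v$ of a common length $\rho$, initially $\rho=1$, such that $b_g(v)\in I_v$ for all consistent $g$.

Let $b$ be the affine function whose value at each node $v$ is the midpoint of $I_v$. Define
$$C_v=\Big\{x\in\mathbb R^d:\ \|y(x)-v\|_\infty\le\frac1{8d},\quad |x_d-b(y(x))|\le\frac\rho8\Big\}.\tag{2}$$
These $d$ sets are translates of one parallelepiped. On each of them $\|y(x)\|_\infty\le2$, so (1) applied to $b-z_d$ gives $|x_d-z_d|\le12ds_d+1/8$. By property 1, they are contained in $B$.

*Refinement.* Suppose that $\operatorname{lw}(C_0)>\omega_d$. By (F1), each $C_v$ contains a state $x$, which we query. For a consistent $g$, put $\psi=b_g-b$. Then $|\psi|\le\rho/2$ at the nodes, and (1) gives $|\psi(y(x))-\psi(v)|\le\rho/8$. Together with (2), this yields
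$$\big|\,x_d-b_g(y(x))+\psi(v)\,\big|\le\rho/4 .$$
The answer fixes the sign of $x_d-b_g(y(x))$ for all functions that remain consistent. A positive sign implies $\psi(v)\le\rho/4$, and a negative sign implies $\psi(v)\ge-\rho/4$. In either case, $I_v$ can be replaced by a subinterval of length $3\rho/4$. Thus a round of $d$ queries multiplies $\rho$ by $3/4$.

*Termination.* We have $\operatorname{vol}(C_0)\le n^{d-1}\rho$. By (F2), the inequality $\operatorname{lw}(C_0)\le\omega_d$ holds after $O(\log n)$ rounds. Stop at the first such round, and let $\nu$ attain the lattice width.

Let $x$ be undecided. Then $x_d=b_g(y(x))$ for some consistent $g$. Property 2 and (1) give
$$\|y(x)\|_\infty\le R,\qquad |x_d-b(y(x))|\le dR\rho .\tag{3}$$
The set defined by (3) is a translate of $8dR\cdot C_0$. The integer $\langle\nu,x\rangle$ therefore belongs to a known interval of length at most $8dR\omega_d$. This gives at most $8dR\omega_d+1$ hyperplanes.

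Finally, $\rho\ge n^{-O(1)}$ and the slopes of $b$ are $O(n)$. Hence $C_0$ contains a ball of radius $n^{-O(1)}$, which forces $\|\nu\|_\infty\le n^{O(1)}$. All numbers in the procedure have size $O(\log n)$, and (F4) gives the running time. ∎

### 4.3 Discussion

The remaining state spaces are hyperplane sections of $B$. Their vertices need not be lattice points, and their edges may contain no states at all. The argument of Proposition 4 therefore cannot be repeated on them. The next two sections develop a method that applies to every rational polytope.

## 5 Boundary Complexity and Certificate Compression

### 5.1 Exact Certificates

**Assumption 1 (Rational Simplex).** We have $2\le D\le d$ and $L\ge2$. The simplex $\Delta\subset\mathbb R^d$ has dimension $r\le D$ and rational vertices $a_0,\dots,a_r$ of size $O(L)$.

Let $\lambda_0,\dots,\lambda_r$ be the barycentric coordinates on $\Delta$. Let $V(\Delta)$ be the set of vertices of $\operatorname{conv}(\Delta\cap\mathbb Z^d)$. If the states of $V(\Delta)$ have a common label, so do all lattice points of $\Delta$.

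**Definition 5 (Level).** The *level* of $t\in(0,1]$ is $\lfloor\log(1/t)\rfloor$. The level of $0$ is $\infty$.

By Cramer's rule, a barycentric coordinate of a lattice point of $\Delta$ is either zero or at least $2^{-O(L)}$. It therefore has $O(L)$ possible levels. The next proposition is the classical reflection argument cited in Section 2.2.

**Proposition 6 (Reflection Bound).** *Under Assumption 1, for any index $k$, a point of $V(\Delta)$ is determined by the levels of its coordinates $\lambda_i$, $i\ne k$. Moreover, $|V(\Delta)|=O(L^{D-1})$, and $V(\Delta)$ can be listed in time polynomial in $L$.*

*Proof.* Let $x\ne x'$ be lattice points of $\Delta$ with the same levels outside $k$, and suppose that $\lambda_k(x')\le\lambda_k(x)$. Then $\lambda_i(x')\le2\lambda_i(x)$ for all $i$. Hence $2x-x'$ is a lattice point of $\Delta$. As the midpoint of $x'$ and $2x-x'$, the point $x$ does not belong to $V(\Delta)$.

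Thus a point of $V(\Delta)$ is the unique minimizer of $\lambda_k$ among the lattice points with its levels outside $k$. This proves the first assertion. It also shows that one integer program per pattern of levels produces a superset of $V(\Delta)$, from which linear programming removes the nonvertices.

For the count, assume $r\ge1$, since the case $r=0$ is trivial. Every point has an index $l$ with $\lambda_l\ge1/(r+1)$, and this coordinate has $O(1)$ possible levels. Omit one index $k\ne l$. Each of the remaining $r-1$ coordinates has $O(L)$ possible levels. ∎

### 5.2 Approximate Certificates

Given arbitrary positive weights $c_0,\dots,c_r$, define the projective coordinates
$$u_i(x)=\frac{c_i\lambda_i(x)}{\sum_jc_j\lambda_j(x)},\qquad x\in\Delta .\tag{4}$$
When an error of order $\theta$ is allowed in these coordinates, one factor $L$ in Proposition 6 can be replaced by $\log(1/\theta)$, uniformly in the weights.

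**Theorem 7 (Certificate Compression Theorem).** *Under Assumption 1, for all positive weights and every $\theta\in(0,1/2]$, there is a set $Y\subseteq V(\Delta)$ with*
$$|Y|=O\big(L^{D-2}\log(1/\theta)\big)$$
*such that, for each $x\in\Delta\cap\mathbb Z^d$, the vector $u(x)$ is within $\ell_1$-distance $2D\theta$ of $\operatorname{conv}u(Y)$. For rational data, $Y$ is computable in polynomial time.*

*Proof.* The case $r=0$ is trivial. Call a coordinate *large* at $x$ if $u_i(x)\ge\theta$.

*Vertices with at least three large coordinates.* Put all of these in $Y$. To count them, fix a triple of large indices and an index $l$ with $\lambda_l\ge1/(r+1)$. There are $O(1)$ such choices. Name the triple $i,j,k$ so that $l\notin\{j,k\}$; the case $l=i$ is allowed.

By Proposition 6, it suffices to count the patterns of levels outside $k$. The level of $\lambda_l$ has $O(1)$ possible values. Each of the $r-2$ coordinates outside $\{l,j,k\}$ has $O(L)$ possible levels. These choices fix the level of $\lambda_i$. Since $u_i,u_j\in[\theta,1]$, we have
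$$\theta\,\frac{c_i}{c_j}\le\frac{\lambda_j}{\lambda_i}\le\frac1\theta\,\frac{c_i}{c_j}.$$
Only $O(\log(1/\theta))$ levels remain for $\lambda_j$. The total is $O(L^{r-2}\log(1/\theta))$.

*The remaining vertices.* Each of them belongs to one of the sets
$$V_{ij}=\{x\in V(\Delta):u_l(x)<\theta\text{ for all }l\notin\{i,j\}\},\qquad i<j .$$
For every nonempty $V_{ij}$, add to $Y$ a point minimizing $u_i$ and a point maximizing $u_i$ on that set. This adds $O(1)$ points.

For $x\in V_{ij}$, some convex combination $u'$ of the images of these two points has $u'_i=u_i(x)$. Each coordinate outside $\{i,j\}$ differs from that of $u(x)$ by at most $\theta$. Both vectors sum to one, so their $j$th coordinates differ by at most $(r-1)\theta$. Hence $\|u'-u(x)\|_1\le2D\theta$.

*Other lattice points.* Write $H(x)$ for the denominator in (4). If $x=\sum_q\gamma_qq$ is a convex combination of points $q\in V(\Delta)$, then
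$$u(x)=\sum_q\frac{\gamma_qH(q)}{H(x)}\,u(q)$$
is also a convex combination. The distance to $\operatorname{conv}u(Y)$ is a convex function, so the bound extends to $x$.

The construction is explicit once $V(\Delta)$ has been listed. ∎

## 6 Learning Threshold Policies on Polytopes

**Assumption 2 (Polytopal State Space).** We have $2\le D\le d$ and $L\ge2$. The polytope $P\subset\mathbb R^d$ has dimension at most $D$. It is given by $m$ inequalities whose coefficients and right-hand sides are integers of absolute value at most $2^L$. The unknown threshold policy $\pi$ is defined on $X=P\cap\mathbb Z^d\neq\varnothing$.

### 6.1 The Geometry of Consistent Weights

Put $p=d+1$ and $\kappa=2(p+1)$.

**Definition 6 (Weight Polytope).** At any point in the procedure, let
$$K=\{w\in[-1,1]^p:\ \pi(q)\langle w,\bar q\rangle\ge0\text{ for all queried }q\}.$$
Let $T$ be a simplex of largest volume among those whose vertices $w_0,\dots,w_p$ are vertices of $K$. Set
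$$h=\frac1{p+1}\sum_{i=0}^pw_i,\qquad \|\xi\|_T=\max_i|\langle w_i,\xi\rangle| .$$

The vector $h$ will serve as the current hypothesis. Part (i) below shows that $K$ has full dimension, so $\|\cdot\|_T$ is a norm.

**Proposition 8 (Volume Estimates).** *Under Assumption 2, there is a constant $\eta=\eta(d)\in(0,1)$ such that the following statements hold.*

*(i) We have $2^{-O(L)}\le\operatorname{vol}(K)\le2^p$. The vectors $w_i$ and $h$ have size $O(L)$.*

*(ii) For $w\in K$ and $\xi\in\mathbb R^p$, we have $|\langle w,\xi\rangle|\le(p+1)\|\xi\|_T$.*

*(iii) If $\xi\ne0$ and $\langle h,\xi\rangle\ge-\|\xi\|_T/\kappa$, then*
$$\operatorname{vol}\{w\in K:\langle w,\xi\rangle\le0\}\le(1-\eta)\operatorname{vol}(K).$$

*(iv) If $\langle h,\xi\rangle=1$ and $t>0$, then*
$$\operatorname{vol}\{w\in K:-t\le\langle w,\xi\rangle\le0\}\le pt\operatorname{vol}(K).$$

*Proof.* (i) By Cramer's rule, the states have size $O(L)$, and hence so do the vertices of $K$. The system $\pi(x)\langle w,\bar x\rangle\ge1$, $x\in X$, is feasible. Applying Cramer's rule to a minimal face gives a solution $w^*$ with $\|w^*\|_\infty\le2^{O(L)}$. Every $w$ within $\ell_\infty$-distance $1/\max_{x\in X}\|\bar x\|_1$ of $w^*$ satisfies $\pi(x)\langle w,\bar x\rangle\ge0$ on $X$. Dividing this cube by $\|w^*\|_\infty+1$ gives a cube of side $2^{-O(L)}$ inside $K$.

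(ii) Write a vertex of $K$ as $\sum_i\beta_iw_i$ with $\sum_i\beta_i=1$. Substituting it for $w_i$ multiplies the volume of $T$ by $|\beta_i|$, so $|\beta_i|\le1$. By convexity, the same holds for every point of $K$. This proves (ii), and it also gives
$$\operatorname{vol}(K)\le2^pp!\operatorname{vol}(T).\tag{5}$$

(iii) Put $t_i=\langle w_i,\xi\rangle/\|\xi\|_T$. Then $\max_i|t_i|=1$ and $\sum_it_i\ge-1/2$. Either some $t_i$ equals $1$, or one equals $-1$ and the other $p$ have sum at least $1/2$. In both cases, some $t_i\ge1/(2p)$.

Every point $w\in T$ with $\beta_i>2p/(2p+1)$ then satisfies
$$\frac{\langle w,\xi\rangle}{\|\xi\|_T}\ge\frac{\beta_i}{2p}-(1-\beta_i)>0 .$$
These points have volume $(2p+1)^{-p}\operatorname{vol}(T)$. By (5), we may take $\eta=(2p+1)^{-p}/(2^pp!)$.

(iv) Since $0,h\in K$, the width of $K$ in the direction of $\xi$ is at least $1/\|\xi\|_2$. Let $A$ be the largest $(p-1)$-dimensional volume of a section of $K$ perpendicular to $\xi$. The cones from this section to the two extreme points in that direction show that $\operatorname{vol}(K)\ge A/(p\|\xi\|_2)$. The part of $K$ in the slab has volume at most $At/\|\xi\|_2$. ∎

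### 6.2 Staged Boundary Tests

The procedure runs in epochs. At the start of an epoch, compute $K$, $T$ and $h$, and keep them fixed throughout the epoch. Call a state $x\in X$ *balanced* if
$$|\langle h,\bar x\rangle|\le\|\bar x\|_T/\kappa .$$

**Step 1.** If a balanced state exists, query it and end the epoch.

**Step 2.** Otherwise, $X$ is covered by the two polytopes
$$P^\sigma=\{x\in P:\ \|\bar x\|_T\le\kappa\sigma\langle h,\bar x\rangle\},\qquad\sigma\in\{-1,+1\}.\tag{6}$$
Since $\bar x\ne0$, we have $\sigma\langle h,\bar x\rangle>0$ on $P^\sigma$. Each polytope is described by $m+2(p+1)$ inequalities of size $O(L)$. By (F3), triangulate the two polytopes into a total of $M=O(m^{\lfloor D/2\rfloor})$ simplices satisfying Assumption 1. On a simplex with vertices $a_i$, use the weights $c_i=|\langle h,\bar a_i\rangle|>0$.

**Step 3.** Put $k^*=\lceil\log L\rceil$. For $0\le k<k^*$, let $Y_k$ be the union, over these simplices, of the sets given by Theorem 7 for
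$$\theta_k=\frac{2^{-2^k}}{2D\kappa\,p(p+1)} .$$
Let $Y_{k^*}$ be the union of the full vertex sets $V(\Delta)$. Theorem 7 and Proposition 6 give
$$|Y_k|=O\big(ML^{D-2}2^k\big),\qquad 0\le k\le k^*.\tag{7}$$

**Step 4.** Query $Y_0,Y_1,\dots,Y_{k^*}$ in this order. Call a state $x$ an *error* if $\pi(x)\langle h,\bar x\rangle<0$. At the first error, end the epoch. If no error occurs, stop the procedure.

### 6.3 Learning Guarantee

**Theorem 9 (Polytope Reconstruction Theorem).** *Under Assumption 2, the procedure decides every state of $X$ with*
$$O\big(m^{\lfloor D/2\rfloor}L^{D-1}\big)$$
*queries, in time polynomial in $m$ and $L$.*

*Proof.* Suppose that the procedure stops. For each simplex $\Delta\subseteq P^\sigma$, all points of $V(\Delta)$ have been queried and have label $\sigma$. Every state is then decided by Proposition 1. By (7), this last epoch costs $O(ML^{D-1})$ queries.

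Consider any other epoch. Let $K'\subseteq K$ be the weight polytope at its end, and define its *gain* by
$$G=\log\frac{\operatorname{vol}(K)}{\operatorname{vol}(K')} .$$
We claim that the epoch costs $O(ML^{D-2}G)$ queries.

Suppose first that it ends at a state $x$ that is balanced or is an error in $Y_0$. The vector $\xi=-\pi(x)\bar x$ satisfies the hypothesis of Proposition 8(iii), and $\langle w,\xi\rangle\le0$ on $K'$. Thus $G\ge-\log(1-\eta)$, a positive constant. The cost is $O(ML^{D-2})$, so the claim holds.

Suppose next that the first error $x$ is found while querying $Y_k$, with $k\ge1$. Define
$$\varphi(q)=\frac{\bar q}{\langle h,\bar q\rangle},\qquad q\in P^{+1}\cup P^{-1}.$$
By (6), $\|\varphi(q)\|_T\le\kappa$. On each simplex, the choice of weights gives
$$\varphi(q)=\sum_iu_i(q)\,\varphi(a_i).$$
Apply Theorem 7 to a simplex containing $x$. It yields a point $\zeta\in\operatorname{conv}\varphi(Y_{k-1})$ with
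$$\|\varphi(x)-\zeta\|_T\le2D\kappa\,\theta_{k-1}.\tag{8}$$

Every $q\in Y_{k-1}$ has been queried and is not an error. Hence $\varphi(q)$ is a positive multiple of $\pi(q)\bar q$, and so $\langle w,\zeta\rangle\ge0$ for all $w\in K'$. By (8) and Proposition 8(ii),
$$\langle w,\varphi(x)\rangle\ge-(p+1)\,2D\kappa\,\theta_{k-1}=-\frac{2^{-2^{k-1}}}{p},\qquad w\in K'.$$
Because $x$ is an error, $\varphi(x)$ is a negative multiple of $\pi(x)\bar x$. Thus we also have $\langle w,\varphi(x)\rangle\le0$ on $K'$. Since $\langle h,\varphi(x)\rangle=1$, Proposition 8(iv) gives
$$\operatorname{vol}(K')\le2^{-2^{k-1}}\operatorname{vol}(K).$$
Therefore $G\ge2^{k-1}$. By (7), the epoch costs at most $\sum_{j\le k}|Y_j|=O(ML^{D-2}2^k)$ queries. This proves the claim.

By Proposition 8(i), the gains sum to $O(L)$. Each is bounded below by a positive constant, so the procedure stops after $O(L)$ epochs. Summing the claim and adding the last epoch gives $O(ML^{D-1})$ queries.

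It remains to bound the running time. The polytope $K$ has polynomially many inequalities in fixed dimension, so $T$ can be found by enumeration. The balanced states are the lattice points in a union of $2(p+1)$ explicit polytopes, to which (F4) applies. Steps 2 and 3 take polynomial time by (F3), Proposition 6 and Theorem 7. ∎

**Corollary 10 (Optimality on Polytopes).** *Fix $d\ge2$ and $m\ge d+1$. Over polytopes in $\mathbb R^d$ given by at most $m$ inequalities with integer data bounded by $2^L$, the worst-case deterministic and randomized query complexities of threshold policies are both $\Theta(L^{d-1})$.*

*Proof.* Theorem 9 gives the upper bound. Bárány, Howe and Lovász (1992) construct rational simplices in $\mathbb R^d$ of encoding length $O(L)$ whose integer hulls have $\Omega(L^{d-1})$ vertices. Each such vertex can be strictly separated from all other states, so it is essential for a constant policy. Proposition 3 gives the lower bound. ∎

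### 6.4 Discussion

Testing every hypothesis with a full certificate may cost order $L^{D-1}$ queries for a constant decrease in the logarithm of the volume. The staged test costs $O(L^{D-2})$ queries per unit of that decrease, at whichever stage it ends. This is the source of the saved logarithm.

## 7 Exact Query Complexity

### 7.1 The Grid

**Theorem 11 (Exact Reconstruction Theorem).** *For every fixed $d\ge3$,*
$$N_d(n)=\Theta\big(\log^{d-2}n\big)\qquad\text{and}\qquad N_d^{\mathrm{rand}}(n)=\Theta\big(\log^{d-2}n\big).$$
*The upper bound is attained by a deterministic procedure whose running time is polynomial in $\log n$.*

*Proof.* Apply Theorem 5. After $O(\log n)$ queries, the undecided states lie on $O(1)$ known hyperplanes. Discard those that contain no state, using (F4).

The intersection of each remaining hyperplane with $B$ satisfies Assumption 2 with
$$D=d-1\ge2,\qquad m=2d+2,\qquad L=O(\log n).$$
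The restriction of $\pi$ to its lattice points is a threshold policy. Theorem 9 decides all of these points with $O(\log^{d-2}n)$ queries.

All states are now decided, and any consistent affine function represents $\pi$ by Proposition 1. The total number of queries is
$$O(\log n+\log^{d-2}n)=O(\log^{d-2}n).$$
The lower bounds follow from Theorem 2 and Proposition 3. ∎

### 7.2 Several Actions and Shared Capacity

**Corollary 12 (Ordered Actions).** *Let $d\ge3$ and $\pi:\mathcal S_n\to\{1,\dots,k\}$. Suppose that each set $\{x:\pi(x)>j\}$ is the intersection of $\mathcal S_n$ with a halfspace. Then $\pi$ can be recovered with $O(k\log^{d-2}n)$ queries.*

*Proof.* One query to $\pi$ answers a membership query for any of these sets. Apply Theorem 11 for $j=1,\dots,k-1$. ∎

**Corollary 13 (Shared Capacity).** *For fixed $d\ge3$, a threshold policy on $X=\{x\in\mathbb Z_{\ge0}^d:\sum_ix_i\le n\}$ can be recovered with $O(\log^{d-2}n)$ queries.*

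*Proof.* We may assume $n\ge d(d+1)$. Put $x_0=n-\sum_{i\ge1}x_i$ and $s=\lfloor n/(d(d+1))\rfloor+1$. For each $j\in\{0,\dots,d\}$, tile the nonnegative lattice points in the $d$ coordinates other than $x_j$ by translates of $\mathcal S_s$.

Every state has some coordinate $x_j\ge n/(d+1)$. Throughout its tile for this $j$, we have $x_j\ge n/(d+1)-d(s-1)\ge0$, so the tile is contained in $X$. Hence $X$ is a union of $O(1)$ affine copies of $\mathcal S_s$. Apply Theorem 11 to each. ∎

### 7.3 Limits of Exact Reconstruction

The constants must grow at least exponentially with $d$, because all $2^d$ corners of the grid are essential for a constant policy. We have not tried to optimize them.

The affine form of the boundary also matters. On $\{0,\dots,n-1\}^2$, take the action region $\{x_1+x_2\le n-1\}$, and optionally add one of the $n-1$ states with $x_1+x_2=n$. Each resulting region is downward closed and consists of the grid points of a convex set. A deterministic procedure facing the original region must query all $n-1$ candidates. Monotonicity and convexity of an action region therefore do not suffice for polylogarithmic exact recovery.

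## 8 Conclusion

In every fixed dimension $d\ge3$, exact reconstruction of a threshold policy on a grid of side $n$ takes $\Theta(\log^{d-2}n)$ queries, with or without randomization. Bisection of the boundary reduces the problem to a bounded number of hyperplanes, and staged tests complete the reconstruction on each of them.

The worst-case cost of finding an unknown policy thus has the same order as the largest number of essential states. For affine boundaries, this gives an exact form to the expectation that boundary complexity governs reconstruction. The comparison is between worst cases. We do not claim that each individual policy is recovered at a cost proportional to its own number of essential states, and the optimal joint dependence on $d$ and $n$ is not determined here.
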